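# Exact image decomposition and the half-Laplacian: the optimal order for scale-invariant textures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study image decomposition on the two-dimensional torus, with total variation for the structure and a fractional Sobolev norm of order $s\in[-1,1]$ for the texture. The resolution tends to infinity while the amplitude of the texture stays fixed. First we prove that the convex model of order $s=1/2$, with an explicit weight, almost surely recovers every bounded piecewise constant image of bounded variation. The texture may be any sub-Gaussian field dominated by the scale-invariant spectrum $|k|^{-2}$. Second, for Gaussian textures with spectrum $|k|^{-2\theta}$, we determine all sequences of orders that allow recovery in the strict topology of $BV$. For $\theta=1$ the only fixed order is $1/2$, and bilevel learning with the expected truncated strict distance as cost converges to it. For $\theta<1$ no method recovers all such images. For bounded classes of images with $C^q$ edges, $q>1$, a constrained model of order $1/2$ succeeds above $\theta=\frac12+\frac1{2q}$, and no method succeeds below this value.

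## 1 Introduction

Splitting an image into a structural and a textural component is a basic task of image processing. Variational models assign a norm to each component, and bilevel optimization allows these norms to be learned from examples. Existence and stability are well understood for many such models. Much less is known about the question that motivates them: if the image really is a sum $g=u+v$ of a cartoon and a texture, does the model return $u$ and $v$?

The Rudin–Osher–Fatemi (ROF) model [20] minimizes
$$\mathrm{TV}(u)+\frac\beta2\|g-u\|^2 .$$
Meyer [15] proposed to measure the texture in a weaker norm. The Osher–Solé–Vese (OSV) model [17] uses $H^{-1}$, and general negative orders are studied in [14]. Building on [3], Bartels and Weber [5] introduced the functional
$$\frac12\|(-\Delta)^{s_1/2}u\|^2+\frac\alpha2\|u+v-g\|^2+\frac\beta2\|(-\Delta)^{s_2/2}v\|^2,\qquad s_2\le0 .$$
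They learn its orders and weights, and compare the result experimentally with the OSV model. Their solution operator is a Fourier multiplier, so it cannot distinguish components that share the same frequencies. Positive orders in combination with total variation appear in [22] for deblurring, and in [7] for splitting off a smooth component.

Separation guarantees are known in applied harmonic analysis [9, 12]. They concern relative errors at fine scales and rely on sparse representations of both components. Natural images, however, have a power spectrum close to $|k|^{-2}$ [16, 19] and appear not to be of bounded variation [10]. A Gaussian field with this spectrum is present at every frequency and is not even a function. It has energy of order one in every dyadic frequency band, whereas the energy of a cartoon decays geometrically. We know of no earlier exact separation result for such textures.

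### 1.1 Contribution of this work

We follow [5] in treating the order of the texture norm as an unknown, but we allow both signs and measure the structure by total variation. Let $P_n$ be the spectral projection of degree $n$. For data $g_n=P_nu+v_n$ we minimize
$$I_n(w)=\mathrm{TV}(w)+\frac\beta2\big\|(-\Delta)^{s/2}(g_n-P_nw)\big\|^2,\qquad s\in[-1,1],\ \beta>0. \tag{1}$$
Errors are measured in the strict metric
$$d(w,u)=\|w-u\|+|\mathrm{TV}(w)-\mathrm{TV}(u)|. \tag{2}$$

Our main result is Theorem 2. Let
$$s=\tfrac12,\qquad (\log n)^{-1}\ll\beta_n\ll(\log n)^{-3/4}.$$
Then the minimizers converge almost surely to $u$, simultaneously for all bounded $u\in BV$ whose derivative is a pure jump measure. The texture may be any sub-Gaussian field dominated by the spectrum $|k|^{-2}$. Its amplitude is arbitrary and need not be known, and pixel noise of fixed variance may be added.

Both the order and the class of textures are optimal. For a Gaussian texture with spectrum $|k|^{-2\theta}$, Theorems 3 and 4 give the following picture.

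| Texture | Fixed orders $s\in[-1,1]$ that, with suitable weights, recover all cartoons in the metric (2) |
|---|---|
| $\theta>1$ | exactly those with $s\ge1/2$ |
| $\theta=1$ | only $s=1/2$ |
| $\theta<1$ | none, and no other method succeeds |

Thus for $\theta=1$ the ROF norm, the OSV norm and the Riesz potentials in between all fail. So does the order $s=1$ suggested by the likelihood of the texture. Bilevel learning with the expected truncated error finds the order $1/2$ (Corollary 1). Theorems 4 and 5 also locate the threshold for edges of class $C^q$.

The proof compares two logarithms. For $s=1/2$, leaving an edge in the texture costs an amount of order $\beta\log n$ per unit length. Moving texture into the structure gains at most a multiple of $\beta(\log n)^{3/4}$ per unit of total variation. The exponent $3/4$ is that of the matching theorem of Leighton and Shor [13]; see also [21] and, for the random field Ising model, [8, 18]. We prove the version that we need by their chaining method. The logarithmic cost of a jump in $H^{1/2}$ is familiar from line tension problems [1].

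### 1.2 Overview

Section 2 fixes the setting. Section 3 gives a deterministic criterion for exact separation, which is verified for random textures in Section 4. Section 5 classifies the orders and treats the learning problem. Section 6 deals with rougher textures.

## 2 Bounded variation and spectral approximation

### 2.1 Function spaces

Let $\mathbb T=\mathbb R^2/2\pi\mathbb Z^2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\hat\psi_k$ for the coefficients in the orthonormal Fourier basis. The operator $\Lambda^t=(-\Delta)^{t/2}$ multiplies $\hat\psi_k$ by $|k|^t$ for $k\ne0$ and annihilates constants. Constants $c,C>0$ do not depend on $n$.

For the following facts see [2]. Let $BV_0$ be the space of real functions of bounded variation with mean zero, and $\mathrm{TV}(w)=|Dw|(\mathbb T)$. This space embeds continuously in $L^2$ and compactly in $L^1$. The jump part $D^ju$ of $Du$ is concentrated on countably many Lipschitz arcs, and $Du-D^ju$ vanishes on sets of finite length. Meyer's norm is
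$$\|F\|_G=\sup\{(F,w):w\in BV_0,\ \mathrm{TV}(w)\le1\}.$$

**Definition 1 (Cartoon).** A cartoon is a bounded function $u\in BV_0$ with $Du=D^ju$.

Up to its mean, every bounded piecewise constant function of bounded variation is a cartoon. Corners, junctions and infinitely many regions are allowed.

**Lemma 1 (Standard estimates).** (a) For $\psi\in BV\cap L^\infty$ and $r\ge1$,
$$\sum_{|k|\ge r}|\hat\psi_k|^2\le C\|\psi\|_\infty\mathrm{TV}(\psi)/r. \tag{3}$$
(b) If $u$ is bounded, $w_n\to u$ in $L^1$ and $\mathrm{TV}(w_n)\to\mathrm{TV}(u)<\infty$, then $d(w_n,u)\to0$.

*Proof.* For (a), average $\|\psi(\cdot+y)-\psi\|^2\le2\|\psi\|_\infty|y|\,\mathrm{TV}(\psi)$ over $|y|\le1/r$ and use Parseval's identity.

For (b), let $\bar w_n$ be the truncation of $w_n$ at $\pm\|u\|_\infty$. Then $\bar w_n\to u$ in $L^2$. The coarea formula and lower semicontinuity give $\mathrm{TV}(w_n-\bar w_n)=\mathrm{TV}(w_n)-\mathrm{TV}(\bar w_n)\to0$. By the Sobolev inequality, $w_n-\bar w_n\to0$ in $L^2$. ∎

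### 2.2 Textures and the decomposition model

Let $\mathcal T_n$ be the space of real trigonometric polynomials with frequencies $0<|k|_\infty\le n$, and let $P_n$ be the orthogonal projection onto it. Fix a radial Schwartz function $\rho\ge0$ with integral one whose Fourier transform is supported in the unit disc. Put $\rho_n=n^2\rho(n\,\cdot)$.

**Definition 2 (Textures).** A sequence of random elements $v_n\in\mathcal T_n$ is an *admissible texture* if, for some $\tau>0$,
$$\mathbb E\,e^{(v_n,\psi)}\le\exp\big(\tfrac12\tau^2\|\Lambda^{-1}\psi\|^2\big)\qquad\text{for all }n\text{ and all real }\psi\in L^2. \tag{4}$$
The *Gaussian texture of order $\theta$* is $v=\tau\Lambda^{-\theta}\xi$, where $\xi$ is white noise and $\tau>0$. In this case $v_n=P_nv$.

Gaussian textures of order $\theta\ge1$ are admissible. So is the mean-free trigonometric interpolant of independent $N(0,\sigma^2)$ values on the $(2n+1)\times(2n+1)$ grid, because its Fourier coefficients have variance at most $C\sigma^2/n^2$. The sum of two admissible textures is admissible by the Cauchy–Schwarz inequality. Stationarity is not required.

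By the direct method, (1) has a minimizer $u_n\in BV_0$. Our results hold for any choice of minimizer. When probabilities are computed, we take the choice to be a measurable function of $g_n$, for instance the minimizer of least $L^2$ norm.

For $g_n=P_nu+v_n$ put
$$K=\beta\Lambda^{2s}P_n,\qquad\|\psi\|_K^2=(K\psi,\psi),\qquad e_n=u_n-u,\qquad p_n=K(v_n-e_n).$$
Optimality means that $p_n$ is a subgradient of $\mathrm{TV}$ at $u_n$, that is,
$$\|p_n\|_G\le1,\qquad(p_n,u_n)=\mathrm{TV}(u_n). \tag{5}$$
Expanding $I_n(u_n)\le I_n(u+\phi)$ for a competitor $u+\phi$ gives
$$\mathrm{TV}(u_n)+\tfrac12\|e_n\|_K^2\le\mathrm{TV}(u+\phi)+\tfrac12\|\phi\|_K^2+(Kv_n,e_n-\phi). \tag{6}$$
The price of an edge in the texture norm is measured by
$$B=\beta\int_1^{2n}r^{2s-2}\,dr\asymp\sum_{j=0}^Jb_j,\qquad b_j=\beta2^{j(2s-1)},\quad J=\lfloor\log_2n\rfloor. \tag{7}$$
Indeed, summing (3) over dyadic shells yields, for every cartoon $u$,
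$$\|u\|_K^2\le C_uB. \tag{8}$$
The constants in (7) and (8) are uniform in $s\in[-1,1]$. From now on $s=s_n$ and $\beta=\beta_n$ may depend on $n$, and we write $B_n$ for $B$.

## 3 Application of the fractional Laplacian in exact image decomposition

We first show that a perturbation with bounded texture norm cannot cancel any part of an edge. The statements of this section also hold along subsequences of $n$.

**Lemma 2 (Persistence of edges).** Let $\liminf s_n\ge1/2$ and $B_n\to\infty$. Let $u,w_n\in BV_0$ be such that $\mathrm{TV}(w_n)$ and $\|w_n-u\|_K$ are bounded.

(a) If $w_n\to w$ in $L^1$, then
$$\liminf\mathrm{TV}(w_n)\ge|D^ju|(\mathbb T)+|Dw-D^ju|(\mathbb T).$$

(b) If $u$ is a cartoon and $\limsup\mathrm{TV}(w_n)\le\mathrm{TV}(u)$, then $d(w_n,u)\to0$.

*Proof.* For (a), pass to a subsequence that realizes the lower limit and along which $s_n\to s_*\in[1/2,1]$.

*Step 1: weights.* There are probability vectors $(\lambda_j)_{0\le j\le J}$, depending on $n$, with
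$$\lambda_j\to0\ \text{ for fixed }j,\qquad\sum_j\lambda_j2^j=o(n),\qquad\sum_j\lambda_j^2/b_j\to0. \tag{9}$$
If $s_*=1/2$, take $\lambda_j=b_j/\sum_ib_i$. Since $b_{j+1}/b_j\to1$ and $J\to\infty$, we have $\max_j\lambda_j\to0$. The last sum in (9) equals $1/\sum_ib_i$.

If $s_*>1/2$, then $b_J\to\infty$. Take the unit mass at an index $j_n$ such that $j_n$, $J-j_n$ and $b_{j_n}$ all tend to infinity.

*Step 2: a cutoff.* Let $\Sigma$ be a finite union of compact Lipschitz arcs. Its $t$-neighbourhood has area at most $Ct$ for $t\le1$. Put
$$\chi_j=(1-2^j\operatorname{dist}(\cdot,\Sigma))_+,\qquad\chi=\sum_j\lambda_j\chi_j.$$
Then $0\le\chi\le1$, and $\chi\to1_\Sigma$ at every point as $n\to\infty$.

Let $\nu,\zeta$ be smooth vector fields bounded by one. Set $y_j=\chi_j(\nu-\zeta)$ and $y=\sum_j\lambda_jy_j$. We have
$$\|y_j\|\le C2^{-j/2},\qquad\|\nabla y_j\|\le C2^{j/2},\qquad\|\nabla y\|_\infty=o(n).$$
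We claim that
$$\beta_n^{-1}\|\Lambda^{1-s_n}y\|^2\le C\sum_j\lambda_j^2/b_j. \tag{10}$$
For a unit mass this is interpolation between $L^2$ and $H^1$. If $s_*=1/2$, then $t=1-s_n\in[1/4,3/4]$ for large $n$. The part of $\Lambda^ty_j$ with frequencies $2^i\le|k|<2^{i+1}$ has norm at most
$$C2^{it}\min(2^{-j/2},2^{j/2-i})\le C2^{j(t-1/2)}2^{-|i-j|/4}.$$
Young's inequality for sequences now gives (10).

*Step 3: a test field.* Put $e_n=w_n-u$. Since $\operatorname{div}(\rho_n*y)\in\mathcal T_n$, we obtain from (9) and (10)
$$\Big|\int y\cdot De_n\Big|\le\|y-\rho_n*y\|_\infty\mathrm{TV}(e_n)+C\beta_n^{-1/2}\|\Lambda^{1-s_n}y\|\,\|e_n\|_K\to0 .$$
The continuous field $z=\zeta+y=\chi\nu+(1-\chi)\zeta$ is bounded by one. Hence
$$\mathrm{TV}(w_n)\ge\int z\cdot Du+\int\zeta\cdot De_n+\int y\cdot De_n\ \longrightarrow\ \int_\Sigma\nu\cdot Du+\int\zeta\cdot(Dw-1_\Sigma Du).$$
Taking suprema over $\nu$ and $\zeta$ gives the lower bound $|Du|(\Sigma)+|Dw-1_\Sigma Du|(\mathbb T)$. Along a suitable increasing sequence of sets $\Sigma$ we have $1_\Sigma Du\to D^ju$ in the norm of measures. This proves (a).

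In (b), part (a) shows that every $L^1$ limit point $w$ satisfies $Dw=Du$. Compactness, lower semicontinuity and Lemma 1(b) complete the proof. ∎

**Theorem 1 (Deterministic separation).** Assume that
$$\liminf s_n\ge\tfrac12,\qquad\beta_n\to0,\qquad B_n\to\infty,\qquad\|Kv_n\|_G\to0. \tag{11}$$
Let $u\in BV_0$ have no Cantor part, and let $g_n=P_nu+v_n$. Then $(u_n)$ is bounded in $BV_0$, and each of its $L^1$ limit points minimizes $w\mapsto|Dw-D^ju|(\mathbb T)$ over $BV_0$.

If $u=u_0+h$ with a cartoon $u_0$ and $h\in W^{1,1}$, then $d(u_n,u_0)\to0$.

*Proof.* Put $\eta_n=\|Kv_n\|_G$. Inequality (6) with $\phi=0$ gives
$$(1-\eta_n)\mathrm{TV}(u_n)+\tfrac12\|e_n\|_K^2\le(1+\eta_n)\mathrm{TV}(u),$$
so Lemma 2 applies to $(u_n)$. For a fixed smooth $\phi$ we have $\|\phi\|_K^2\le\beta_n\|\Lambda\phi\|^2\to0$. Write $Du=D^ju+\nabla u\,dx$. Then (6) yields
$$\limsup\mathrm{TV}(u_n)\le|D^ju|(\mathbb T)+m,\qquad m=\inf_{\phi\in C^\infty}\|\nabla u+\nabla\phi\|_{L^1}.$$
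Choosing $\phi$ as a mollification of $w-u$ shows that $m\le|Dw-D^ju|(\mathbb T)$ for every $w\in BV_0$. Lemma 2(a) gives the reverse inequality for every limit point $w$.

If $u=u_0+h$, then $D^ju=Du_0$ and $m=0$. So $u_0$ is the only limit point and $\mathrm{TV}(u_n)\to\mathrm{TV}(u_0)$. We conclude by Lemma 1(b). ∎

For $s=1/2$ we have $B_n=\beta_n\log2n$. Weights satisfying (11) therefore exist precisely when $\|\Lambda v_n\|_G=o(\log n)$.

The elementary bound $\|\Lambda v_n\|_G\le\|\nabla\Lambda^{-1}v_n\|_\infty$ covers $v_n=P_nv$ for every Hölder continuous $v$. Indeed, Riesz transforms preserve Hölder continuity, and square Fourier sums of Hölder functions converge uniformly. For the Gaussian texture of order one this bound gives only $O(\log n)$, which is just too weak.

## 4 Scale-invariant textures and convergence analysis

### 4.1 Reduction to closed curves

Let $Q=(-3\pi,3\pi)^2$. A smooth Jordan curve $\gamma\subset Q$ has interior $\Omega_\gamma$ and length $|\gamma|$. For a smooth periodic function $F$ and $\ell_0\ge0$ define the seminorm
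$$[F]_{\ell_0}=\sup_{|\gamma|\ge\ell_0}\frac1{|\gamma|}\Big|\int_{\Omega_\gamma}F\,dx\Big| .$$

**Lemma 3 (Level curves).** (a) $\|F\|_G\le C[F]_0$.

(b) For every cartoon $u$ and $\varepsilon>0$ there is $\ell_0\in(0,1]$ such that, for all $F$ and all $w\in BV_0$ with $d(w,u)\le\ell_0$,
$$|(F,w)|\le C(1+\mathrm{TV}(u))[F]_{\ell_0}+\varepsilon[F]_0 .$$

*Proof.* Choose $0\le\vartheta\in C_c^\infty(Q)$ whose $2\pi\mathbb Z^2$-translates sum to one, and put $\tilde w=\vartheta w$. Then $(F,w)=\int_{\mathbb R^2}F\tilde w$ and
$$|D\tilde w|(\mathbb R^2)\le\mathrm{TV}(w)+\int|w||\nabla\vartheta|\le C\,\mathrm{TV}(w). \tag{12}$$
For a cartoon the first inequality is an equality, since its derivative is singular.

Let $\psi\in C_c^\infty(Q)$. For almost every $t$, the set $\{\psi>t\}$ if $t>0$, or $\{\psi<t\}$ if $t<0$, is bounded by finitely many disjoint smooth Jordan curves. Its indicator is a signed sum of the indicators of their interiors. By the coarea formula,
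$$\Big|\int F\psi\Big|\le[F]_{\ell_0}\int|\nabla\psi|+[F]_0\,T,$$
where $T$ is the integral over $t$ of the total length of the level curves shorter than $\ell_0$. Taking $\ell_0=0$ and mollifying $\tilde w$ proves (a).

Let $\nu$ be a smooth field with $|\nu|\le1$ and $\ell_0\|\operatorname{div}\nu\|_\infty\le1$. By the isoperimetric inequality, its flux through a curve $\gamma$ shorter than $\ell_0$ is at most $|\gamma|/2$ in absolute value. Hence $T\le2\int(|\nabla\psi|-\nu\cdot\nabla\psi)$. Mollification gives
$$|(F,w)|\le[F]_{\ell_0}|D\tilde w|(\mathbb R^2)+2[F]_0\Big(|D\tilde w|(\mathbb R^2)-\int\nu\cdot D\tilde w\Big).$$
Choose $\nu$ so that the last bracket is below $\varepsilon/4$ for $w=u$. By (12) and its equality case, the bracket is at most $\varepsilon/4+C_\nu d(w,u)$ for general $w$. Now take $\ell_0$ small. ∎

### 4.2 A Leighton–Shor estimate in a frequency band

A random variable $X$ is called sub-Gaussian with parameter $\sigma$ if $\mathbb Ee^{tX}\le e^{t^2\sigma^2/2}$ for all real $t$. In that case $\mathbb P(|X|>t\sigma)\le2e^{-t^2/2}$.

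The next proof follows the method of [13, 21]; Step 2 is a direct form of Talagrand's ellipsoid argument. We give the details because Section 5 needs the dependence on the band and on the length of the curves.

**Lemma 4 (Chaining over curves).** Let $1\le r\le R$. Let $F$ be a random real trigonometric polynomial with frequencies $r\le|k|\le R$, such that $(F,\psi)$ is sub-Gaussian with parameter $\|\psi\|$ for all real $\psi\in L^2$. Put
$$\omega=\log2R,\qquad L=\log(2R/r)+\log\log3R.$$
There is a random variable $Z$ with $\mathbb P(Z>Ct)\le(2R)^{-2t^2}$ for $t\ge1$ such that
$$[F]_0\le CZ\big(L^{3/4}+\omega^{1/2}\big),\qquad[F]_{R^{-1/4}}\le CZL^{3/4}.$$
The constants are universal.

*Proof. Step 1: increments.* For dyadic $\ell\in[R^{-2},2R^2]$, let $\mathcal C_\ell$ be the set of positively oriented constant speed parametrizations $f:\mathbb R/\mathbb Z\to Q$ of smooth Jordan curves with length in $(\ell/2,\ell]$. There are at most $C\omega$ such classes. Write $X(f)=\int_{\Omega_f}F$.

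The linear homotopy between $f,\bar f\in\mathcal C_\ell$ covers every point at which their winding numbers differ. Its Jacobian is at most $\ell|f-\bar f|$. Therefore
$$|\Omega_f\triangle\Omega_{\bar f}|\le\ell\|f-\bar f\|_{L^2}. \tag{13}$$
Apply (3) and (13) to the periodizations of the indicators. This shows that $X(f)$ and $X(f)-X(\bar f)$ are sub-Gaussian with the respective parameters
$$\sigma(f)=C\min(\ell^2,\ell/r)^{1/2},\qquad\sigma(f,\bar f)=C\min\big(\ell\|f-\bar f\|_{L^2},\ell/r\big)^{1/2}.$$

*Step 2: nets.* Write $f=\sum_{i\ge0}f_i$, where $f_0$ is the mean and $f_i$ contains the frequencies $2^{i-1}\le|m|<2^i$. For $i,j\ge1$ put
$$c_i=2^i\|f_i\|_{L^2}/\ell+2^{-i},\qquad a_j=\sum_{i\ge1}2^{-|i-j|}c_i .$$
Since $\|f'\|_{L^2}\le\ell$, we have $2^{-i}\le c_i\le1$ and $\sum c_i^2\le C$. Consequently
$$2^{-j}\le a_j\le3,\qquad a_j\le2a_{j+1},\qquad\sum_ja_j^2\le C. \tag{14}$$

Fix $j$. For integers $1\le i\le j$ and $0\le p\le i$, consider the ball of radius $\ell2^{-i-p}$ in the $i$-th frequency block, which has dimension $2^{i+1}$. It has a net with mesh $4^{i-j}$ times the radius and at most $(3\cdot4^{j-i})^{2^{i+1}}$ points. Choosing $p$ with $c_i\le2^{-p}\le2c_i$, we approximate $f_i$ within $2\ell2^{-j}2^{i-j}c_i$.

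We approximate $f_0$ within $\ell4^{-j}$ by a grid point and discard the blocks $i>j$. The total error is at most $C\ell2^{-j}a_j$. The logarithm of the number of possible approximants is at most
$$C(j+\omega)+\sum_{i\le j}\big(\log(i+1)+C2^i(1+j-i)\big)\le C(2^j+\omega).$$
Replace each approximant by an element of $\mathcal C_\ell$ that is nearest to it up to an error $\ell4^{-j}$. We obtain deterministic sets $\mathcal N_j\subset\mathcal C_\ell$ and points $\pi_jf\in\mathcal N_j$ with
$$\log\#\mathcal N_j\le C(2^j+\omega),\qquad\|f-\pi_jf\|_{L^2}\le C\ell2^{-j}a_j. \tag{15}$$

*Step 3: the variable $Z$.* Let $j_0$ be the least $j\ge1$ with $2^j\ge\omega$. Let $Z$ be the smallest number such that $\|F\|_\infty\le ZR\sqrt\omega$ and, in all classes $\mathcal C_\ell$,
$$\begin{aligned}|X(f)|&\le Z2^{j_0/2}\sigma(f)&&\text{for }f\in\mathcal N_{j_0},\\|X(f)-X(\bar f)|&\le Z2^{j/2}\sigma(f,\bar f)&&\text{for }(f,\bar f)\in\mathcal N_j\times\mathcal N_{j-1},\ j>j_0.\end{aligned}$$
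Each value $F(x)$ is sub-Gaussian with parameter $CR$. By Bernstein's inequality, $\|F\|_\infty$ is at most twice the maximum of $|F|$ on a grid of $CR^2$ points. Together with (15), a union bound gives
$$\mathbb P(Z>t)\le CR^2e^{-ct^2\omega}+C\omega\sum_{j\ge j_0}e^{(C-t^2/2)2^j}.$$
This implies the stated tail estimate.

*Step 4: the chain.* Let $j_1$ be the least $j\ge j_0$ with $2^j\ge\ell R\sqrt\omega$. By (13), (15) and the bound on $\|F\|_\infty$, we have $|X(f)-X(\pi_{j_1}f)|\le CZ\ell$. Summing the increments from $j_0$ to $j_1$ gives
$$\frac{|X(f)|}\ell\le CZ\Big[1+\sqrt\omega\min\big(1,(\ell r)^{-1/2}\big)+\sum_{j_0<j\le j_1}\min\Big(a_j,\frac{2^j}{\ell r}\Big)^{1/2}\Big]. \tag{16}$$
The terms with $2^j\le\ell r$ have a bounded sum. The other indices satisfy $\ell r<2^j<2\ell R\sqrt\omega$, so there are at most $CL$ of them. By Hölder's inequality and (14), they contribute at most
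$$(CL)^{3/4}\Big(\sum_ja_j^2\Big)^{1/4}\le CL^{3/4}.$$

A curve outside our classes has $|\gamma|\le R^{-2}$ or $|\gamma|\ge R^2$. Since $|\Omega_\gamma|\le C\min(|\gamma|^2,1)$, the bound on $\|F\|_\infty$ gives $|\int_{\Omega_\gamma}F|\le CZ|\gamma|$. This proves the first assertion.

For the second, let $\ell\ge R^{-1/4}$. If $r\ge\sqrt R$, the middle term in (16) is at most $\sqrt\omega R^{-1/8}\le C$. Otherwise $\omega\le2L$, and this term is at most $CL^{3/4}$. ∎

### 4.3 Exact separation

**Theorem 2 (Exact separation by the half-Laplacian).** Let $(v_n)$ be an admissible texture. Let $s=1/2$ and
$$\beta_n\log n\to\infty,\qquad\beta_n(\log n)^{3/4}\to0 .$$
On one event of probability one, the following statements hold for all cartoons $u$.

(a) For every mean-free $h\in W^{1,1}$ and data $g_n=P_n(u+h)+v_n$, all minimizers of (1) over $BV_0$ satisfy $d(u_n,u)\to0$. In particular, the computed texture $g_n-P_nu_n$ differs from $P_nh+v_n$ by $o(1)$ in $L^2$.

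(b) For $h=0$, the same holds for the unique minimizer of (1) over the finite-dimensional space $\mathcal T_n$.

*Proof.* Apply Lemma 4 to $F=\Lambda v_n/\tau$ with $r=1$ and $R=2n$. By Lemma 3(a) and the Borel–Cantelli lemma, almost surely
$$\|\Lambda v_n\|_G\le C\tau(\log n)^{3/4}\qquad\text{for all large }n.$$
On this event (11) holds, and (a) follows from Theorem 1.

For (b), note that $I_n$ is strictly convex on $\mathcal T_n$. Use (6) with the competitor $\rho_n*u\in\mathcal T_n$, whose total variation is at most $\mathrm{TV}(u)$. By (3),
$$\|\rho_n*u-u\|_K^2\le C\beta_nn^{-2}\sum_{|k|\le2n}|k|^3|\hat u_k|^2\le C_u\beta_n .$$
Hence
$$\mathrm{TV}(u_n)+\tfrac12\|e_n\|_K^2\le\mathrm{TV}(u)+C_u\beta_n+\|Kv_n\|_G\big(\mathrm{TV}(u_n)+\mathrm{TV}(u)\big),$$
and Lemma 2(b) applies. ∎

For example, $\beta_n=(\log n)^{-7/8}$ works for all cartoons and all amplitudes. Since the event does not depend on $u$, the cartoon may even be chosen with knowledge of the texture.

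## 5 Bilevel learning of the order

We extend the estimate of the texture to other orders. Put $N=2n$, $\delta=2s-1$ and
$$b=\beta\max(1,N^\delta),\qquad S=\frac Bb=\int_1^Nt^{-|\delta|-1}dt\asymp\min\Big(\log N,\frac1{|\delta|}\Big).$$
Thus $b$ is the largest weight of a scale, and $S$ counts the active scales.

**Lemma 5 (General orders).** Let $(v_n)$ be admissible and $s\in\mathbb R$. If $\delta\le0$, then
$$\mathbb E[Kv_n]_0\le C\tau b(1+S)^{3/4}.$$
If $\delta>0$, then
$$\mathbb E[Kv_n]_0\le C\tau b\big(S^{3/4}+\sqrt{\log N}\big),\qquad\mathbb E[Kv_n]_{N^{-1/4}}\le C\tau b\,(1+S+\log\log3N)^{3/4}.$$

*Proof.* Let $F_{r,R}$ be the part of $\Lambda v_n/\tau$ with frequencies $r\le|k|\le R$. By (4), it satisfies the hypothesis of Lemma 4.

If $\delta\le0$, let $\mu$ be the probability measure on $[1,N]$ with $\mu([t,N])=t^\delta$. Then
$$Kv_n=\tau b\int F_{1,R}\,d\mu(R),\qquad\int\log R\,d\mu(R)=S.$$
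If $\delta>0$, define $\mu$ by $\mu([1,t])=(t/N)^\delta$. Then
$$Kv_n=\tau b\int F_{r,N}\,d\mu(r),\qquad\int\log(N/r)\,d\mu(r)=S.$$
The estimates follow from the triangle inequality, Lemma 4 and Jensen's inequality. ∎

**Definition 3 (Separating orders).** Let $v$ be a Gaussian texture. A deterministic sequence $(s_n)\subset[-1,1]$ is *separating* if there are deterministic weights $\beta_n>0$ such that, for every cartoon $u$ and data $g_n=P_n(u+v)$, we have $d(u_n,u)\to0$ in probability.

**Theorem 3 (Classification of the orders).** Let $v$ be the Gaussian texture of order $\theta\ge1$.

(a) If $\theta>1$, then $(s_n)$ is separating if and only if $\liminf s_n\ge1/2$.

(b) If $\theta=1$, then $(s_n)$ is separating if and only if
$$s_n\to\tfrac12\qquad\text{and}\qquad\big(s_n-\tfrac12\big)_+\sqrt{\log n}\to0. \tag{17}$$

In both cases the condition is already necessary for the recovery of a single nonzero cartoon with deterministic weights.

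*Proof. Sufficiency.* The ratio
$$\varepsilon_n=\big(\beta+\mathbb E\|Kv_n\|_G\big)/B$$
does not depend on $\beta$. Suppose that $\varepsilon_n\to0$, and choose $\beta_n$ so that $B_n=\varepsilon_n^{-1/2}$. Then every subsequence has a further subsequence along which (11) holds almost surely. Theorem 1 gives convergence in probability. It remains to show that $\varepsilon_n\to0$.

In case (b), condition (17) gives $S\to\infty$. It also gives $S/\sqrt{\log N}\to\infty$ along the indices with $\delta>0$. Lemmas 3(a) and 5 yield $\varepsilon_n\to0$.

In case (a), Fatou's lemma gives $B/\beta\to\infty$. Put $\kappa=\theta-1$. Apply Lemma 5 to the admissible texture $\Lambda^\kappa v_n$, with $\delta-\kappa$ in place of $\delta$. If $\delta\le\kappa/2$, we get $\mathbb E\|Kv_n\|_G\le C\beta$. Otherwise $\mathbb E\|Kv_n\|_G\le C\beta N^{\delta-\kappa/2}\log N$, while $B\ge c\beta N^\delta$. Again $\varepsilon_n\to0$.

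*Necessity.* Let $u\ne0$ be a cartoon with $d(u_n,u)\to0$ in probability. All limits of random variables below are in probability.

*Step 1: $\beta_n\to0$.* Testing (5) with $\cos x_1$ gives $\beta_n|(v-e_n,\cos x_1)|\le C$. If $\beta_n\ge c$ along a subsequence, the nondegenerate Gaussian variable $(v,\cos x_1)$ would be bounded.

*Step 2: $\liminf s_n\ge1/2$.* Suppose that $s_n\le1/2-c$ along a subsequence. Then $b=\beta_n$ and $S$ is bounded. Hence $B_n\to0$ and $\mathbb E\|Kv_n\|_G\to0$. By (6) with $\phi=-u$, and by (8),
$$\mathrm{TV}(u_n)\le C_uB_n+\|Kv_n\|_G\mathrm{TV}(u_n).$$
So $\mathrm{TV}(u_n)\to0$ and $\|u_n\|\to0$, a contradiction. This completes (a).

From now on let $\theta=1$. If (17) fails, then by Step 2 we may assume, along a subsequence, that $\delta\ge c/\sqrt{\log N}$.

*Step 3: $b\le C/\sqrt{\log N}$.* Suppose instead that $b\sqrt{\log N}\to\infty$ along a further subsequence. Let $m\ne0$ be a smooth real radial function supported in $\{1/2<|k|<1\}$. Let $M_n$ be the Fourier multiplier $m(k/n)$. Then
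$$M_n(v-e_n)=\beta_n^{-1}M_n\Lambda^{-2s_n}p_n.$$
By scaling, the convolution kernel of $M_n\Lambda^{-2s_n}$ has total variation at most $Cn^{-\delta}$. Thus (5) gives $\|M_n(v-e_n)\|_\infty\le C_1/b$. Since $m(0)=0$, scaling also gives $\|M_ne_n\|_{L^1}\le C\,\mathrm{TV}(e_n)/n$. Therefore
$$Y_n:=\int_{\mathbb T}\big(|M_nv|-C_1/b\big)_+dx\le C\,\mathrm{TV}(e_n)/n. \tag{18}$$

The variance of the Gaussian variable $M_nv(x)$ is independent of $x$ and converges to a positive constant. As $C_1/b=o(\sqrt{\log n})$, we obtain $\mathbb EY_n\ge n^{-o(1)}$. As a function of the white noise, $Y_n$ has Lipschitz constant $C/n$ with respect to $L^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}Y_n\le C/n^2$. Hence $nY_n\to\infty$. This contradicts (18), because $\mathrm{TV}(e_n)$ is bounded in probability.

*Step 4: the edges are lost.* We now have $S\le C\sqrt{\log N}$ and $b\le C/\sqrt{\log N}$. Together with Lemma 5 this gives
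$$B_n\le C,\qquad\mathbb E[Kv_n]_0\le C,\qquad\mathbb E[Kv_n]_{N^{-1/4}}\le C(\log N)^{-1/8}.$$
For fixed $\ell_0>0$ and large $n$ we have $[\,\cdot\,]_{\ell_0}\le[\,\cdot\,]_{N^{-1/4}}$. Lemma 3(b) and Markov's inequality therefore show that $(Kv_n,u_n)\to0$ and $(Kv_n,u)\to0$.

Inequality (6) with $\phi=0$, together with $\mathrm{TV}(u_n)\to\mathrm{TV}(u)$, now gives $\|e_n\|_K\to0$. By (8), $\|u\|_K$ is bounded. Finally (5) yields
$$\mathrm{TV}(u_n)=(Kv_n,u_n)-\|e_n\|_K^2-(Ke_n,u)\to0,$$
which contradicts $\mathrm{TV}(u)>0$. ∎

We turn to supervised learning. Let $u_d\ne0$ be a cartoon, and let $u_n(s,\beta)$ minimize (1) for $g_n=P_n(u_d+v)$. The bilevel problem is
$$\inf_{s\in[-1,1],\ \beta>0}\ j_n(s,\beta),\qquad j_n(s,\beta)=\mathbb E\min\{1,d(u_n(s,\beta),u_d)\}.$$
No penalty on the parameters is added.

**Corollary 1 (The learned order).** Let $v$ be the Gaussian texture of order one. Then $\inf j_n\to0$. If $j_n(\bar s_n,\bar\beta_n)\le\inf j_n+o(1)$, then $(\bar s_n)$ satisfies (17). In particular $\bar s_n\to1/2$, independently of $u_d$ and $\tau$.

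*Proof.* The first assertion follows from Theorem 2 and dominated convergence. Hence $d(u_n(\bar s_n,\bar\beta_n),u_d)\to0$ in probability, and Theorem 3(b) applies. ∎

Steps 1 and 2 use only $L^2$ convergence. If $d$ is replaced by the $L^2$ distance used in [5], we therefore still obtain $\liminf\bar s_n\ge1/2$. Our proof of the upper bound needs the total variation term in (2).

## 6 Rough textures and the limits of decomposition

For a continuous $2\pi$-periodic function $f$, define the wavy stripe
$$u_f(x)=\tfrac12\operatorname{sign}\sin(x_2-f(x_1)).$$
For $q>1$ and $M\in\mathbb N$, let $\mathcal U_{q,M}$ consist of the mean-free parts of all sums $\sum_{i=1}^Ma_i\psi_i$ with $|a_i|\le M$. Each $\psi_i$ is either a stripe $u_f$ with $\|f\|_{C^q}\le M$, or the periodized indicator of a Jordan domain in $Q$ whose boundary has a parametrization of $C^q$ norm at most $M$. These functions are cartoons, uniformly bounded in $L^\infty$ and in $BV_0$.

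### 6.1 Hidden edges

We use a second moment argument over random curves, as in [4], together with local nondeterminism [6].

**Theorem 4 (Impossibility of separation).** Let $q>1$. Let $v$ be the Gaussian texture of order $\theta<\frac12+\frac1{2q}$, with any amplitude $\tau>0$. There is a random function $f$, independent of $v$ and with $\|f\|_{C^q}\le1$, such that the law of $u_f+v$ is absolutely continuous with respect to the law of $v$.

Consequently, no sequence of measurable maps $\Psi_n$ satisfies $\|\Psi_n(u+v)-u\|_{L^1}\to0$ in probability for all $u\in\mathcal U_{q,1}$. In particular, for $\theta<1$ no method recovers all cartoons.

*Proof.* A Gaussian texture is the sum of one of higher order and an independent Gaussian field. Adding an independent field preserves absolute continuity. So we may assume $\theta>1/2$. Put $\kappa=2\theta-1\in(0,1)$ and choose $q'>q$ with $\kappa q'<1$.

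*Step 1: the random curve.* Let $f^0$ be the stationary Gaussian process on the circle whose Fourier coefficients have standard deviations $c_0(1+|m|)^{-q'-1/2}$, $m\in\mathbb Z$. Its paths belong to $C^q$ almost surely. Choose $c_0>0$ so that $\|f^0\|_{C^q}\le1$ has probability at least $1/2$. Let $f$ be $f^0$ conditioned on this event.

Let $X$ be the difference of two independent copies of $f^0$, and put $W=\int|X(t)|^{-\kappa}dt$. We claim that
$$\mathbb Ee^{AW}<\infty\qquad\text{for all }A>0. \tag{19}$$
For distinct points $t_1,\dots,t_m$ on the circle, put $r_i=\min_{l<i}|t_i-t_l|$. There is a bump function that equals one at $t_i$, vanishes at the earlier points, and has Cameron–Martin norm at most $Cr_i^{-q'}$. By the Cauchy–Schwarz inequality, every variable $X(t_i)-\sum_{l<i}c_lX(t_l)$ has standard deviation at least $cr_i^{q'}$. The conditional standard deviation of $X(t_i)$, given the earlier values, therefore has the same lower bound.

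A Gaussian variable $Y$ with standard deviation $\sigma$ and any mean satisfies $\mathbb E|Y|^{-\kappa}\le C\sigma^{-\kappa}$. Successive conditioning gives
$$\mathbb E\prod_{i=1}^m|X(t_i)|^{-\kappa}\le C^m\prod_{i=2}^mr_i^{-\kappa q'}.$$
The set of $t_i$ with $r_i<y$ has measure at most $2iy$, so $\int r_i^{-\kappa q'}dt_i\le Ci^{\kappa q'}$. Integrating in the order $t_m,\dots,t_1$ yields $\mathbb EW^m\le C^m(m!)^{\kappa q'}$. Since $\kappa q'<1$, this proves (19).

*Step 2: interaction of two edges.* Put $u_f^t=e^{t\Delta}u_f$ for $t>0$. Let $G_t$ be the kernel of $e^{2t\Delta}\Lambda^{2\theta-2}$. The mean-free heat kernel at time $y$ is bounded in absolute value by $C/(y+|x|^2)$, where $|x|$ is the distance to zero in $\mathbb T$. Subordination gives, uniformly in $t$,
$$|G_t(x)|\le C\int_0^\infty\frac{y^{-\theta}}{y+|x|^2}\,dy=C|x|^{-2\theta}.$$

Let $f,\bar f$ have $C^q$ norm at most one. The measure $|Du_f|$ is arclength on the graphs of $f$ and $f+\pi$. The graphs of $f$ and $\bar f+\pi$ are at distance at least $\pi-2$. The points $(x_1,f(x_1))$ and $(y_1,\bar f(y_1))$ are at distance at least $c(|x_1-y_1|+|f(x_1)-\bar f(x_1)|)$. Integrating in $y_1$, we find
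$$(\Lambda^\theta u_f^t,\Lambda^\theta u_{\bar f}^t)=\iint G_t(x-y)\,Du_f(dx)\cdot Du_{\bar f}(dy)\le C+C\int|f-\bar f|^{-\kappa}dx_1 .$$

*Step 3: the likelihood ratio.* Let $D_t$ be the density of the law of $u_f^t+v$ with respect to the law of $v$, and let $\bar f$ be an independent copy of $f$. By the Cameron–Martin formula, Step 2 and (19),
$$\mathbb ED_t(v)^2=\mathbb E\exp\big(\tau^{-2}(\Lambda^\theta u_f^t,\Lambda^\theta u_{\bar f}^t)\big)\le4\,\mathbb Ee^{C(1+W)}<\infty .$$
The factor $4$ removes the conditioning, and the bound is uniform in $t$. Thus
$$|\mathbb E\,\Phi(u_f^t+v)|\le C\big(\mathbb E\,\Phi(v)^2\big)^{1/2}$$
for every bounded continuous function $\Phi$ on $H^{-1}$. Letting $t\to0$ gives the same bound for $u_f+v$, which implies absolute continuity.

Finally, suppose that maps $\Psi_n$ as in the statement exist. Taking $u=0$ gives $\Psi_n(v)\to0$ in probability. By absolute continuity, $\Psi_n(u_f+v)\to0$ in probability. But conditioning on $f$ gives $\Psi_n(u_f+v)\to u_f\ne0$, a contradiction. For $\theta<1$, apply this with $q$ close to one. ∎

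### 6.2 Recovery of smooth edges

The half-Laplacian also attains the threshold of Theorem 4, once the regularity of the edges is imposed as a convex constraint.

**Theorem 5 (Separation for $C^q$ edges).** Let $q>1$, and let $v$ be the Gaussian texture of order $\theta>\frac12+\frac1{2q}$. Let $s=1/2$, $\beta_n\to0$ and $\beta_n\log n\to\infty$. For $u\in\mathcal U_{q,M}$ and $g_n=P_n(u+v)$, let $u_n$ minimize (1) over the $L^1$-closed convex hull $\mathcal K$ of $\mathcal U_{q,M}$. Then $d(u_n,u)\to0$ in probability.

*Proof.* The set $\mathcal K$ is compact in $L^1$, so minimizers exist. A ball of $C^q$ functions of one variable can be covered by $\exp(C\varepsilon^{-1/q})$ uniform balls of radius $\varepsilon$ [11]. By the homotopy argument for (13), and directly for stripes, $\mathcal U_{q,M}$ satisfies a covering bound of the same form in $L^1$.

Choose $\theta'\le\theta$ with $\frac12+\frac1{2q}<\theta'<1$. For a difference $\psi$ of two elements of $\mathcal U_{q,M}$, inequality (3) gives
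$$\mathbb E(\Lambda v_n,\psi)^2\le\tau^2\|\Lambda^{1-\theta'}\psi\|^2\le C\sum_{j\ge0}2^{j(2-2\theta')}\min(\|\psi\|_{L^1},2^{-j})\le C\|\psi\|_{L^1}^{2\theta'-1}.$$
Dudley's inequality [21] bounds the expected oscillation of a centered Gaussian process by $C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$, where $\mathcal N$ denotes the covering numbers in its canonical metric. Here the diameter is bounded and the integrand is at most $C\varepsilon^{-1/(q(2\theta'-1))}$, which is integrable at zero. By linearity,
$$\mathbb E\sup_{w,\bar w\in\mathcal K}(Kv_n,w-\bar w)\le C\beta_n\to0 .$$
Inequality (6) with $\phi=0$ now gives $\mathrm{TV}(u_n)+\frac12\|e_n\|_K^2\le\mathrm{TV}(u)+o(1)$ in probability. We conclude by applying Lemma 2(b) along subsequences on which the last term tends to zero almost surely. ∎

## 7 Conclusion and outlook

A convex variational model separates every cartoon from a scale-invariant texture of arbitrary amplitude in the limit of infinite resolution. Within the family (1), and for the Gaussian texture with spectrum $|k|^{-2}$, recovery in the strict metric forces the order to tend to $1/2$. Bilevel learning with the expected truncated error detects this order. For rougher Gaussian textures no method recovers all cartoons, so the half-Laplacian succeeds for exactly those $\theta$ for which the problem is solvable.

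Our results are asymptotic. The relevant quantities are logarithmic in the resolution, and we give neither convergence rates nor numerical experiments. We leave open whether Corollary 1 holds for the plain $L^2$ cost or for a single realization of the texture. The critical case $\theta=\frac12+\frac1{2q}$ for $q>1$ and the extension to higher dimensions also remain open.
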